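\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\dv}{{\rm div}\,}
\newcommand{\dbar}{\bar\partial}
\begin{document}

\title{Beyond the Mean Density: Fractional Charges in the Bulk of Ginibre-Type Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Complex spectra are unfolded on the understanding that the mean density is their only system specific feature in the bulk. We ask whether this holds for the joint law of all eigenvalues in a fixed macroscopic window. We settle the question for joint densities of complex, real or quaternion Ginibre form with a smooth weight, in smoothly bounded windows inside the bulk and, for the last two classes, off the real axis. Two such ensembles with the same mean density are asymptotically indistinguishable in a window without holes, whatever their symmetry classes. Each hole adds exactly one parameter, an enclosed charge modulo one, and the total variation distance is given asymptotically by a theta function. This charge can be invisible to all correlation functions of fixed order. For the Coulomb gas in a harmonic potential at any $\beta>0$, under smooth perturbations of order one, we prove upper and lower bounds. They show that the effect again requires a hole, and that it occurs for every non-integer charge.
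\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\paragraph{Introduction.}

Since the work of Grobe, Haake and Sommers \cite{GHS}, chaos in dissipative quantum systems has been diagnosed by comparing complex spectra with the Ginibre ensemble \cite{Ginibre}. The comparison starts by unfolding. The mean density $\rho_{\rm av}$ is regarded as system specific and is removed, and what remains is expected to be universal \cite{MPW}. Akemann, Kieburg, Mielke and Prosen (AKMP) \cite{AKMP} gave a practical unfolding method, calibrated it on products of Ginibre matrices, and compared boundary driven spin-chains with the two-dimensional Coulomb gas at inverse temperature $\beta$. They also showed that the quaternion Ginibre ensemble (GinSE) has the same local bulk statistics as the complex one (GinUE), as was known for the real one (GinOE) \cite{BS}. Their heuristic explanation is that real and complex conjugate eigenvalues are too far away to matter.

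Local bulk universality is now established for normal matrices \cite{AHM,Berman} and for matrices with independent complex entries \cite{MO}. Smooth linear statistics are known to be Gaussian \cite{RV,AHM}, for the Coulomb gas at every $\beta>0$ \cite{LS,BBNY,Serfaty}. Each of these results concerns a particular family of observables. The premise of unfolding suggests a more complete question. Suppose that we are given \emph{all} eigenvalues in a macroscopic bulk window, of order $N$ in number, and may apply any test to them. Can we tell apart two ensembles that have the same mean density there?

We show that the answer depends on the topology of the window. First, for ensembles of Ginibre form that are regular in the sense defined below, we determine the power of the best test (Theorem \ref{thm1}). It tends to zero for windows without holes, and otherwise it depends only on the window and on one fractional charge per hole. Second, we exhibit such charges in standard ensembles, including the matrix products used by AKMP. Third, we prove two-sided bounds for their Coulomb gas at every $\beta>0$ (Theorem \ref{thm2}). None of this conflicts with local universality.

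The observable that detects the charge is a linear statistic taken modulo one. It has precedents in Laughlin's flux insertion \cite{Laughlin}, Resta's position operator \cite{Resta} and symmetry breaking in quasi one-dimensional Coulomb systems \cite{AJJ}, and it uses the test functions by which Ghosh and Peres proved number rigidity \cite{GP}. Our main contribution is the converse, that at $\beta=2$ no other observable does better. The effect of a point charge on the mean density was studied in \cite{AKS}. Theta functions are known to appear when the spectrum has a ring-shaped gap \cite{ACC}, whereas here no gap is needed.\\

\paragraph{Ensembles and Windows.}

Let $X_N$ be a random spectrum of $N$ points, and write $X_N(f)=\sum_{\lambda\in X_N}f(\lambda)$. We say that $X_N$ is of \emph{complex type} with weight $W_N$ if its joint density is proportional to
\begin{equation}\label{complex}
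\prod_{i<j}|z_i-z_j|^2\prod_j W_N(z_j).
\end{equation}
It is of \emph{mirror type} if it consists of real points $x_l$, possibly none, and of pairs $z_j,\bar z_j$ with $\im z_j>0$, and if, given the real points, the $z_j$ have a density proportional to
\begin{equation}\label{mirror}
\prod_{i<j}|z_i-z_j|^2\prod_{i,j}|z_i-\bar z_j|\prod_{j,l}|z_j-x_l|^2\prod_j W_N(z_j).
\end{equation}
The GinUE is of complex type, and the GinOE and the GinSE (with $N$ even) are of mirror type \cite{Ginibre,LeSo}. With $y=\im z$ and the spectrum scaled to the unit disc $\DD$, the respective weights are
\begin{equation}\label{weights}
e^{-N|z|^2},\qquad {\rm erfc}(\sqrt{2N}y)\,e^{-N\re z^2},\qquad y\,e^{-N|z|^2}.
\end{equation}

Let $\Omega$ be an open set, contained in the upper half plane for the mirror type. The ensemble is called \emph{regular} in $\Omega$ if the following two conditions hold.
\begin{itemize}
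\item[(R1)] On $\Omega$ we have $W_N\propto e^{-NQ+g_N}$, where $g_N\to g$ in $C^1$ on compact sets, $Q$ and $g$ are smooth, and $\Delta Q>0$.
\item[(R2)] There is a compactly supported probability measure $\mu$ such that $Q(z)-\int\ln|z-\lambda|^2d\mu(\lambda)$ is constant on $\Omega$, and ${\rm Prob}\big(|N^{-1}X_N(f)-\int fd\mu|>\epsilon\big)=o(1/N)$ for all bounded continuous $f$ and all $\epsilon>0$.
\end{itemize}
Condition (R2) is a global law of large numbers which places $\Omega$ in the bulk, where $\mu$ has density $\Delta Q/4\pi$. No smoothness is required outside $\Omega$. Two ensembles have the \emph{same mean density} in $\Omega$ if
\begin{equation}\label{same}
\EE X_N(f)-\EE X'_N(f)\to0\qquad\text{for all }f\in C_c^\infty(\Omega).
\end{equation}
There is no factor $1/N$ in \eqref{same}, so the terms of order one have to agree too.

A \emph{window} $D$ is a bounded connected open set with smooth boundary, independent of $N$. Its \emph{holes} $H_1,\ldots,H_m$ are the bounded components of $\CC\setminus\overline D$. We write $d_D$ for the total variation distance between the laws of the eigenvalues in $D$, that is the largest difference between the probabilities of an event depending only on them. The best test between two equally likely ensembles succeeds with probability $(1+d_D)/2$.

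Let $\omega_j$ be the continuous function on $\CC$ that is harmonic in $D$, equals $1$ on $H_j$, and vanishes on the other components of $\CC\setminus\overline D$. We define the capacitance matrix $\Sigma$ of the window, and the \emph{charges} of a function $u$ harmonic near $\overline D$, by
\begin{equation}\label{defs}
\langle f,h\rangle=\frac1{2\pi\beta}\int\nabla f\cdot\nabla h\,d^2z,\qquad
\Sigma_{jk}=\langle\omega_j,\omega_k\rangle,\qquad
\alpha_j(u)=\frac1{2\pi\beta}\oint_{\partial H_j}\partial_nu\,|dz| .
\end{equation}
The normal points out of $H_j$, and $\beta=2$ for \eqref{complex} and \eqref{mirror}. Thus $u=\beta\ln|z-a|$, the effect of one more eigenvalue at $a\in H_j$, has charge one. The matrix $\Sigma$ is positive definite. A centred Gaussian vector with covariance $\Sigma$, taken modulo $\ZZ^m$, has as its density the theta function $\Theta_\Sigma$ below, and we let $\mathcal T$ be the distance to its translate:
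\begin{equation}\label{theta}
\Theta_\Sigma(t)=\sum_{n\in\ZZ^m}e^{-2\pi^2n\cdot\Sigma n+2\pi i\,n\cdot t},\qquad
\mathcal T(\alpha;\Sigma)=\frac12\int_{[0,1]^m}\big|\Theta_\Sigma(t+\alpha)-\Theta_\Sigma(t)\big|\,dt .
\end{equation}
For $m=0$ we set $\mathcal T=0$. No Fourier coefficient of $\Theta_\Sigma$ vanishes, so $\mathcal T(\alpha;\Sigma)=0$ exactly when $\alpha\in\ZZ^m$.\\

\paragraph{What a Window Can See.}

\begin{theorem}\label{thm1}
Let $X_N$ and $X'_N$ be regular in $\Omega$, each of complex or mirror type, with data $(Q,g)$ and $(Q',g')$.
\begin{itemize}
\item[(i)] They have the same mean density in $\Omega$ if and only if $Q'-Q$ and $g'-g$ are harmonic there.
\item[(ii)] In that case let $D$ be a window with $\overline D\subset\Omega$, and let $\alpha_N\in\RR^m$ be the charges of $-N(Q'-Q)+g'-g$. Then
\begin{equation}\label{main}
d_D(X_N,X'_N)=\mathcal T(\alpha_N;\Sigma)+o(1).
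\end{equation}
In particular $d_D\to0$ if $D$ has no holes.
\item[(iii)] The distance \eqref{main} is attained, up to $o(1)$, by a test that uses only the $m$ phases
\begin{equation}\label{phases}
\vartheta_j=\sum_{\text{eigenvalues }\lambda\in D}\omega_j(\lambda)\quad{\rm mod}\ 1 .
\end{equation}
More precisely, there are constants $c_N\in\RR^m$ such that $\vartheta-c_N$ under $X_N$ and $\vartheta-c_N+\alpha_N$ under $X'_N$ both converge in law to the density $\Theta_\Sigma$.
\end{itemize}
\end{theorem}

The holes need not lie in $\Omega$. They may contain singularities of the weight or empty regions of the spectrum. The matrix $\Sigma$ is conformally invariant, and neither the common mean density nor the symmetry classes enter \eqref{main}.

The proof is given in the supplement, and the mechanism is as follows. Suppose for simplicity that the holes lie in the bulk. The statistic $X_N(\omega_j)$ has fluctuations of order one, and a charge $\alpha_j$ in the hole lowers its mean by $\alpha_j$. The observer misses the eigenvalues in the hole, but they contribute an integer, so the shift survives in \eqref{phases}. For the converse we show that the eigenvalues in $D$ are close in total variation to the determinantal process of all holomorphic functions on a neighbourhood of $\overline D$. That process does not change when the weight is multiplied by $|F|^2$, with $F$ holomorphic and free of zeros. Distant eigenvalues, mirror images and integer charges act through such factors, while fractional charges do not.\\

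\paragraph{Examples.}

For the ring $D=\{r<|z|<R\}$ we have $\omega=\ln(R/|z|)/\ln(R/r)$ and $\Sigma=1/(\beta\ln(R/r))$, and \eqref{theta} becomes
\begin{equation}\label{ring}
\mathcal T(\alpha;\Sigma)=\frac4\pi\bigg|\sum_{n=1,3,5,\ldots}q^{n^2}\,\frac{\sin(\pi n\alpha)}n\bigg|,
\qquad q=\exp\Big[-\frac{2\pi^2}{\beta\ln(R/r)}\Big].
\end{equation}
The effect is weak in narrow rings. At $\beta=2$ and $\alpha=1/2$ one finds $\mathcal T\approx0.018$ for $R/r=10$ and $\mathcal T\approx0.149$ for $R/r=100$. However, $\mathcal T\to1$ as $R/r\to\infty$ for every non-integer $\alpha$. The details for the following three cases are checked in Sec.~\ref{sec:ex}.
\begin{itemize}
\item[(a)] \emph{A point charge.} Compare the GinUE with the complex type ensemble of weight $|z|^{2\alpha}e^{-N|z|^2}$, where $0<\alpha<1$, in a ring with $0<r<R<1$. For every fixed $k$ their $k$-point correlation functions agree in the ring up to errors exponentially small in $N$. Nevertheless $d_D$ converges to the positive number \eqref{ring}. If the ring is cut open by removing a sector of any fixed angle, the distance tends to zero.

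\item[(b)] \emph{Products of Ginibre matrices.} The product of $M\geq2$ independent GinUE matrices and the normal matrix ensemble of weight $\exp[-NM|z|^{2/M}]$ have the same mean density in $0<|z|<1$. The product carries the relative charge
\begin{equation}\label{prodcharge}
\alpha=\frac{1-M}{2M}
\end{equation}
at the origin, which is never an integer. Hence the two ensembles are asymptotically indistinguishable in a window inside the punctured disc if and only if the window does not surround the origin.

\item[(c)] \emph{Symmetry classes.} Let $\Omega$ be relatively compact in the upper half of $\DD$, and let $g\in C_c^\infty(\DD)$ equal $\ln y$ on $\Omega$. In every window in $\Omega$, with or without holes, the GinOE is asymptotically indistinguishable from the complex type ensemble of weight $e^{-N|z|^2-g}$, and the GinSE from that of weight $e^{-N|z|^2+g}$. In this sense the heuristic argument of AKMP extends to macroscopic scales. The symmetry leaves no trace in the window beyond a correction to the mean density.
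\end{itemize}

\paragraph{The Coulomb Gas at General $\beta$.}

After rescaling, the Coulomb gas used in \cite{AKMP} and its perturbation by a function $h$ read
\begin{equation}\label{gas}
P_N^h\propto\prod_{i<j}|z_i-z_j|^\beta\prod_{j=1}^N\exp\Big[-\frac{\beta N}2|z_j|^2+h(z_j)\Big],\qquad P_N=P_N^0 .
\end{equation}

\begin{theorem}\label{thm2}
Fix $\beta>0$ and a window $D$ with $\overline D\subset\DD$. Let $h\in C_c^\infty(\DD)$ be harmonic near $\overline D$, with charges $\alpha$. Then $P_N$ and $P_N^h$ have the same mean density near $\overline D$, and
\begin{equation}\label{bounds}
\mathcal T(\alpha;\Sigma)\leq\liminf_{N\to\infty}d_D(P_N,P_N^h)\leq\limsup_{N\to\infty}d_D(P_N,P_N^h)\leq{\rm erf}\sqrt{\alpha\cdot\Sigma^{-1}\alpha/8}\ .
\end{equation}
Thus $d_D\to0$ if there are no holes or all charges vanish, and $d_D$ stays away from zero if some charge is not an integer.
\end{theorem}

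For a fixed window and fixed charges both bounds vanish as $\beta\to0$. This agrees with the Poisson case, where the mean density in $D$ determines the law in $D$.\\

\paragraph{Conclusions.}

For regular ensembles of Ginibre form, we have found what a macroscopic bulk window reveals beyond the mean density. It is one number modulo one for each hole, and the phases \eqref{phases} extract it optimally.

Two questions remain open. For $\beta\neq2$ we have not shown that non-zero integer charges are invisible. This is the one step missing for equality with the lower bound in \eqref{bounds}. Moreover, our proofs use the joint densities and make no statement about Liouville operators of spin-chains. For these, $|\EE e^{2\pi i\vartheta}|$ could be measured in a ring and compared with its Coulomb gas value $q$ from \eqref{ring}. This would test on macroscopic scales a value of $\beta$ fitted from nearest neighbour spacings.

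%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}
\appendix

Throughout, $N$ is large and $c,C$ are positive constants independent of $N$. Integrals are over area unless a measure is shown. We write $\|f\|^2=\langle f,f\rangle$ for the norm from \eqref{defs}, and $\|\cdot\|_W$ for the $L^2$ norm with weight $W$. For a law $P$, its \emph{tilt} $P^f$ is the law proportional to $e^{X(f)}P$. In Secs.~\ref{sec:berg}, \ref{sec:screen} and \ref{sec:thm1} we have $\beta=2$.

\section{Bergman Processes}\label{sec:berg}

We use the following known results.
\begin{itemize}
\item[(D1)] A closed subspace $V\subset L^2(W)$ whose projection $\Pi$ is locally of trace class, with kernel $K$, defines a determinantal point process. For bounded $f$ of compact support, $\EE\prod_\lambda(1+f(\lambda))=\det(1+\Pi f\Pi)$ and
\[
\Var X(f)=\|(1-\Pi)f\Pi\|_{\rm HS}^2=\frac12\iint|f(z)-f(w)|^2|K(z,w)|^2W(z)W(w).
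\]
\item[(D2)] If $0\leq K_1\leq K_2\leq1$ are trace class operators, their determinantal processes can be coupled so that the first is a subset of the second \cite{Goldman,Lyons}.
\item[(H1)] If $U$ is bounded and open, $\phi$ is smooth and $\Delta\phi\geq a>0$ on $U$, then $\dbar v=f$ has a solution with $\int_U|v|^2e^{-\phi}\leq(8/a)\int_U|f|^2e^{-\phi}$ (\cite{Hormander}, Lemma 4.4.1).
\item[(H2)] If $\phi$ is subharmonic on $\CC$, then $\dbar v=f$ has a solution with $\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\leq\int|f|^2e^{-\phi}$ (\cite{Hormander}, Theorem 4.4.2).
\end{itemize}

A weight $W=e^{-NQ+g_N}$ on a bounded open set $U$ is \emph{admissible} if $Q$ is smooth with $\Delta Q>0$ near $\overline U$, and the $g_N$ are continuous and converge uniformly on $\overline U$. Let $A(U,W)$ be the space of holomorphic functions in $L^2(U,W)$, with projection $\Pi$ and reproducing kernel $k_z=K(\cdot,z)$. Its determinantal process is denoted by $B(U,W)$. The estimates in the next two lemmas are of a standard kind \cite{Christ,Delin,AHM,Berman}, and the tilting property is known from \cite{Bufetov}. We include proofs for the form we need.

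\begin{lemma}\label{lem:kernel}
Uniformly for $z$ in a compact subset of $U$ and $d\geq0$,
\begin{equation}\label{decay}
\int_{|w-z|>d}|K(z,w)|^2W(z)W(w)\,d^2w\leq CNe^{-c\sqrt N d},
\end{equation}
where the constants depend on $g_N$ only through a bound on $\sup|g_N|$. For fixed $z\in U$, $w=z+\xi/\sqrt N$ and $\varrho=\Delta Q(z)/4\pi$, we have locally uniformly in $\xi$
\begin{equation}\label{local}
N^{-2}|K(z,w)|^2W(z)W(w)\to\varrho^2e^{-\pi\varrho|\xi|^2}.
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's formula, $NQ(z+\xi/\sqrt N)=2\re p_N(\xi)+\pi\varrho|\xi|^2+O(|\xi|^3/\sqrt N)$ with a holomorphic polynomial $p_N$. The mean value inequality for $fe^{-p_N}$ gives
\begin{equation}\label{submean}
|f(z)|^2W(z)\leq CN\int_{|w-z|<1/\sqrt N}|f|^2W
\end{equation}
for $f$ holomorphic in this disc. Hence $K(z,z)W(z)\leq CN$, which proves \eqref{decay} for $d\leq2/\sqrt N$.

For larger $d$ choose a smooth $0\leq\psi\leq1$ that vanishes for $|w-z|<d/2$, equals one for $|w-z|>d$, and has $|\nabla\psi|\leq C\sqrt N$. Put $v=\psi k_z-\Pi(\psi k_z)$. Then $\dbar v=k_z\dbar\psi$ and $\int\psi|k_z|^2W=-v(z)$. Let $b(w)=-\epsilon\sqrt{1+N|w-z|^2}$, with $\epsilon$ so small that $\Delta(NQ+b)\geq cN$. The function $ve^b$ is orthogonal to the holomorphic functions in $L^2(U,We^{-b})$, so it is the minimal solution of its own $\dbar$-equation. By (H1),
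\[
\int|v|^2e^bW\leq\frac CN\int|k_z\dbar\psi+v\dbar b|^2e^bW .
\]
As $|\nabla b|\leq\epsilon\sqrt N$, the term with $v$ can be absorbed on the left for small $\epsilon$. The left side is then at most $Ce^{-\epsilon\sqrt Nd/2}K(z,z)$. Applying \eqref{submean} to $v$ gives $|v(z)|W(z)\leq CNe^{-\epsilon\sqrt Nd/4}$, and \eqref{decay} follows.

For \eqref{local}, use the unitary change $f\mapsto N^{-1/2}f(z+\xi/\sqrt N)e^{-p_N(\xi)+g_N(z)/2}$. The new weight tends to $e^{-\pi\varrho|\xi|^2}$ locally uniformly. The new reproducing kernels at $0$, say $\kappa_N$, have bounded norms. Hence every subsequence has a further one converging locally uniformly to an entire function $\kappa\in L^2(e^{-\pi\varrho|\xi|^2})$. Let $P$ be a polynomial and $\chi_R$ a cutoff at radius $R$. By (H1) there is a $v$ such that $\chi_RP-v$ is holomorphic, with norm at most $C$ times that of $P\dbar\chi_R$. By \eqref{submean} the same bound holds for $|v(0)|$. We apply the reproducing property to $\chi_RP-v$, and let first $N$ and then $R$ tend to infinity. This gives $\int P\bar\kappa\,e^{-\pi\varrho|\xi|^2}=P(0)$ for all $P$, so $\kappa\equiv\varrho$.
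\end{proof}

\begin{lemma}\label{lem:clt}
Let $P_N=B(U,W)$, and let $f$ be real and Lipschitz, supported in a fixed compact subset of $U$. Then $P_N^f=B(U,We^f)$, and
\[
\Var X(f)\leq C\,{\rm Lip}(f)^2,\qquad\Var X(f)\to\|f\|^2,\qquad\EE e^{X(f)-\EE X(f)}\to e^{\|f\|^2/2}.
\]
If $f_N$ are such functions with ${\rm Lip}(f_N)\to0$, the total variation distance between $P_N^{f_N}$ and $P_N$ tends to zero.
\end{lemma}

\begin{proof}
Let $T_u=\Pi u\Pi$ act on $A(U,W)$. By (D1), the expectation of $\prod(1+\phi(\lambda))$ under $P_N^f$ is $\det(T_{e^f}^{-1}T_{e^f(1+\phi)})$. The operator in this determinant is the compression of $1+\phi$ for the weight $We^f$, which proves the first claim.

In the variance formula of (D1) we may restrict $z$ to a compact neighbourhood of the support of $f$, by symmetry and \eqref{decay}. Substituting $w=z+\xi/\sqrt N$, the estimate \eqref{decay} gives the upper bound and makes the tails in $\xi$ uniformly small. Since $f$ is differentiable almost everywhere, \eqref{local} gives the limit
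\[
\frac12\int d^2z\int d^2\xi\,(\nabla f(z)\cdot\xi)^2\varrho^2e^{-\pi\varrho|\xi|^2}=\frac1{4\pi}\int|\nabla f|^2 .
\]
Finally, $\ln\EE e^{X(f)-\EE X(f)}=\int_0^1(1-t){\rm Var}_{t}X(f)\,dt$, where ${\rm Var}_t$ refers to the admissible weight $We^{tf}$. This gives the third assertion. Applied to $2f_N$, it shows that the second moment of $dP_N^{f_N}/dP_N$ tends to one, which gives the last.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $S\subset U$ be compact.
\begin{itemize}
\item[(i)] Let $W$ be extended to $U_1\supset U$, and let $V\subset L^2(U_1,W)$ be a closed space of holomorphic functions. The distance $d_S$ between its determinantal process and $B(U,W)$ is at most $\int_S{\rm dist}(k_z,V)^2W(z)\,d^2z$, where $k_z$ is extended by zero.
\item[(ii)] Let $W'$ be admissible on $U'\supset S$. Suppose that $W'=|F_N|^2W$ on a fixed neighbourhood of $S$, with $F_N$ holomorphic and free of zeros. Then $d_S\big(B(U,W),B(U',W')\big)\leq Ce^{-c\sqrt N}$.
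\end{itemize}
\end{lemma}

\begin{proof}
(i) The operator $1_U\Pi_V1_U$ is a positive contraction with range in $A(U,W)$, so it is at most $\Pi$. By (D2) the two processes can be nested on $S$. They then differ with probability at most the difference of their mean counts, $\int_S(K(z,z)-K_V(z,z))W(z)$. For $z\in S$ the vector $k_z$ also reproduces the elements of $V$. Hence $K_V(z,z)=\|\Pi_Vk_z\|_W^2$ and $K(z,z)-K_V(z,z)={\rm dist}(k_z,V)^2$.

(ii) On an open neighbourhood $U_0\subset U\cap U'$ of $S$, multiplication by $F_N$ shows that $B(U_0,W)=B(U_0,W')$. By symmetry it suffices to compare $B(U_0,W)$ with $B(U,W)$. Let $k_z$ be the kernel of $U_0$, and let $\chi\in C_c^\infty(U_0)$ equal one near $S$. By (H1) there is a $v$ with $\chi k_z-v\in A(U,W)$ and $\|v\|_W\leq C\|k_z\dbar\chi\|_W$. So the distance from $k_z$ to $A(U,W)$ is at most $\|(1-\chi)k_z\|_W+C\|k_z\dbar\chi\|_W$. Now use \eqref{decay} and (i).
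\end{proof}

\section{Screening of Distant Eigenvalues and Mirror Images}\label{sec:screen}

\begin{proposition}\label{prop:screen}
Let $X_N$ be regular in $\Omega$. Let $U$ be a window with $\overline U\subset\Omega$, and let $S\subset U$ be compact. Then
\[
d_S\big(X_N,B(U,W_N)\big)=o(1/N).
\]
\end{proposition}

As in \cite{BBNY0}, we condition on the eigenvalues outside $U$. The proof has four steps, of which the last two concern only the mirror type.

\medskip\noindent\emph{Step 1: polynomial ensembles in $U$.}
Fix cutoffs $\chi,\chi_1\in C_c^\infty(U)$ with values in $[0,1]$, such that $\chi=1$ near $S$ and $\chi_1=1$ on the support of $\chi$. Fix a compact $S_1\subset U$ containing the support of $\chi_1$ in its interior. Put $p(z)=\int_U\ln|z-\lambda|^2d\mu(\lambda)$, so that $\Delta p=\Delta Q$ in $U$.

Let $F$ be holomorphic and free of zeros in $U$. We call $(n,F)$ \emph{$\eta$-good} if $n\geq N(\mu(U)-\eta)$ and if, after multiplying $F$ by a suitable constant, the harmonic function $u=Q-p-N^{-1}\ln|F|^2$ satisfies
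\[
u\geq-\eta\ \text{ on }U,\qquad u\leq\eta\ \text{ on }S_1 .
\]
Let $P_{n,F}$ be the law on $U^n$ proportional to $\prod_{i<j}|z_i-z_j|^2\prod_j|F(z_j)|^2W_N(z_j)$. It is the determinantal process of $V=\{FP:\deg P<n\}$. We claim that for a sufficiently small fixed $\eta$, all $\eta$-good pairs satisfy
\begin{equation}\label{good}
d_S\big(P_{n,F},B(U,W_N)\big)\leq\epsilon_N:=Ce^{-c\sqrt N}.
\end{equation}

Take a smooth probability density $\nu$ supported in $S_1$, and let $p_1=\int\ln|z-\lambda|^2\nu(\lambda)d^2\lambda+{\rm const}\geq0$. Define on $\CC$
\[
\phi=p+\chi_1u-\eta(1-\chi_1)(1+2p_1).
\]
The derivatives of $u$ are $O(\eta)$ on the support of $\chi_1$, so $\Delta\phi\geq\Delta Q-C\eta>0$ in $U$. Off $S_1$ the function $\phi-p$ is harmonic. Thus $\phi$ is subharmonic on $\CC$. Moreover $\phi\leq p+u$ on $U$, with equality on the support of $\chi$, and $\phi=(\mu(U)-2\eta)\ln|z|^2+O(1)$ at infinity. Note that $|F|^2W_N$ is comparable to $e^{-N(p+u)}$.

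For $z\in S$, (H2) gives a solution of $\dbar v=k_z\dbar\chi/F$ on $\CC$ with
\[
\int|v|^2e^{-N\phi}(1+|w|^2)^{-2}d^2w\leq C\|k_z\dbar\chi\|_{W_N}^2 .
\]
The function $P=\chi k_z/F-v$ is entire and equals $-v$ outside $U$. By the growth of $\phi$ it is a polynomial of degree less than $N(\mu(U)-2\eta)+1\leq n$. Hence $FP\in V$, and $\|\chi k_z-FP\|_{W_N}=\|Fv\|_{W_N}\leq C\|k_z\dbar\chi\|_{W_N}$. Now \eqref{decay} and Lemma \ref{lem:compare}(i) give \eqref{good}.

\medskip\noindent\emph{Step 2: typical spectra are good.}
For a spectrum of $N$ points, let $n$ be the number of points in $U$, and let $F_{\rm out}(z)=\prod_{\lambda\notin U}(z-\lambda)$. We claim that there is a weak neighbourhood $\mathcal N$ of $\mu$ such that $(n,F_{\rm out})$ is $\eta/2$-good whenever the empirical measure lies in $\mathcal N$.

It suffices to consider a sequence of empirical measures converging weakly to $\mu$. Since $\mu(\partial U)=0$, we have $n/N\to\mu(U)$, and the restrictions to $\CC\setminus U$ converge. Up to a constant, $N^{-1}\ln|F_{\rm out}(z)|^2$ is the integral of
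\[
\ell(z,\lambda)=\ln\frac{|z-\lambda|^2}{1+|\lambda|^2}
\]
against this restriction. The same integral for $\mu$ is $Q-p+{\rm const}$. For $z\in S_1$ the functions $\ell(z,\cdot)$ on $\CC\setminus U$ form a compact family of bounded continuous functions, so the integrals converge uniformly. For $z\in\overline U$ we bound $\ell$ from above by replacing $|z-\lambda|$ with $\max(|z-\lambda|,\delta)$. The new integrals converge uniformly on $\overline U$. The replacement changes the limit by $O(\delta^2)$, because $\mu$ has a bounded density near $\overline U$. This proves the claim.

By (R2) the empirical measure lies outside $\mathcal N$ with probability $o(1/N)$. For the complex type, the conditional law in $U$ given the outside is $P_{n,F_{\rm out}}$, so the proposition follows from \eqref{good}.

\medskip\noindent\emph{Step 3: centring the mirror interaction.}
For the mirror type, condition on the real eigenvalues and on the $z_j$ outside $U$. Let $F_{\rm fix}=\prod(z-\lambda)$, taken over these eigenvalues and the conjugates of the non-real ones. The conditional law $\mathbb P$ of the $n$ points in $U$ is proportional to $\prod_{i,j}|z_i-\bar z_j|\;P_{n,F_{\rm fix}}$.

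Let $\zeta(z)=(z-i)/(z+i)$ and $r=\max_{\overline U}|\zeta|<1$. From $2|z-\bar w|=|z+i||w+i||1-\zeta(z)\overline{\zeta(w)}|$ we obtain
\[
\prod_{j,l}|z_j-\bar z_l|\propto e^{-|\mathbf m|^2}\prod_j|z_j+i|^{2n},\qquad
\mathbf m=\Big(k^{-1/2}\sum_j\zeta(z_j)^k\Big)_{k\geq1}\in\ell^2 .
\]
For $a\in\ell^2$ define
\[
F_a(z)=F_{\rm fix}(z)(z+i)^n\exp\Big[-\sum_{k\geq1}\bar a_kk^{-1/2}\zeta(z)^k\Big],
\]
and let $\EE_a$ be the expectation under $P_{n,F_a}$. Completing the square gives, for every $a$,
\begin{equation}\label{recentre}
\mathbb P=Z^{-1}e^{-|\mathbf m-a|^2}P_{n,F_a},\qquad Z=\EE_ae^{-|\mathbf m-a|^2}.
\end{equation}
The vector $\mathbf m$ is bounded for fixed $n$. Hence $a\mapsto|a|^2+\ln\EE_0\exp[-2\re\sum_k\bar a_k\mathbf m_k]$ is convex, continuous and coercive on $\ell^2$. We choose $a$ to be its minimiser, so that $\EE_a\mathbf m=a$.

We next use a finite rank argument in the spirit of \cite{BD}. Under any $P_{n,F}$, the function $\zeta^kFP$ stays in $V$ if $P$ is divisible by $(z+i)^k$. So $(1-\Pi_V)\zeta^k\Pi_V$ has rank at most $k$ and norm at most $r^k$, and (D1) gives
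\begin{equation}\label{rank}
\Var\mathbf m_k\leq r^{2k}.
\end{equation}
By Jensen's inequality $Z\geq e^{-r^2/(1-r^2)}$. Since $te^{-t}\leq1$, the $\mathbb P$-mean of $|\mathbf m-a|^2$ is at most $1/Z$.

Except for conditionings of total probability $o(1/N)$, the empirical measure lies in $\mathcal N$ with $\mathbb P$-probability at least $1/2$. By Markov's inequality there is then a configuration $w\in U^n$ whose full spectrum has its empirical measure in $\mathcal N$, and for which $|\mathbf m(w)-a|^2\leq4/Z$. Summing the series shows that $F_{\mathbf m(w)}\propto F_{\rm fix}\prod_j(z-\bar w_j)$, which is $F_{\rm out}$ for this spectrum. Furthermore, $\ln|F_a/F_{\mathbf m(w)}|=O(1)$ on $U$ by the Cauchy--Schwarz inequality. By Step 2, $(n,F_a)$ is $3\eta/4$-good.

\medskip\noindent\emph{Step 4: removing the mirror interaction.}
Let $\gamma_k$ be independent standard complex Gaussians, and put
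\[
G(z)=2\re\sum_{k\geq1}\bar\gamma_kk^{-1/2}\zeta(z)^k,\qquad Y=X(G)-\EE_aX(G),\qquad s=2\sum_{k\geq1}|\gamma_k|r^k .
\]
Then $e^{-|\mathbf m-a|^2}=\EE_\gamma e^{iY}$ and $|G|\leq s$ on $U$, and $\EE_\gamma e^{\theta s^2}<\infty$ for some $\theta\in(0,1)$. Fix an event $\mathcal A$ determined by the points in $S$, with probability $\pi_{\mathcal A}$ under $B(U,W_N)$. Consider the entire function
\[
\Phi(t)=\EE_a\big[e^{tY}(1_{\mathcal A}-\pi_{\mathcal A})\big].
\]
By \eqref{recentre} we have $\mathbb P(\mathcal A)-\pi_{\mathcal A}=Z^{-1}\EE_\gamma\Phi(i)$.

For real $t$, the tilt of $P_{n,F_a}$ by $tG$ is again of the form $P_{n,F}$, so the variance of $Y$ under it is at most $s^2$ by \eqref{rank}. Hence $\EE_ae^{tY}\leq e^{s^2t^2/2}$, and $|\Phi(t)|\leq e^{s^2(\re t)^2/2}$ for complex $t$. If $t$ is real and $|t|s\leq\eta N/4$, the tilted pair is $\eta$-good, and \eqref{good} gives $|\Phi(t)|\leq\epsilon_Ne^{s^2t^2/2}$.

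It follows that $\Phi(t)e^{-s^2t^2}$ is bounded by $e^{4s^2}$ in the strip $0\leq\im t\leq2$, and by $\max(\epsilon_N,e^{-\eta^2N^2/32})=\epsilon_N$ on the real axis. The three lines theorem gives $|\Phi(i)|\leq\epsilon_N^{1/2}e^{s^2}$. As also $|\Phi(i)|\leq1$, we get $|\Phi(i)|\leq\epsilon_N^{\theta/2}e^{\theta s^2}$. Therefore $|\mathbb P(\mathcal A)-\pi_{\mathcal A}|\leq C\epsilon_N^{\theta/2}$, uniformly in $\mathcal A$ and in the non-exceptional conditionings. This completes the proof of Proposition \ref{prop:screen}. \qed

\section{From Gaussian Fluctuations to the Theta Function}\label{sec:theta}

Here $\beta>0$ is arbitrary. Let $U$ be a disc containing $\overline D$. Let $P_N$ be point processes such that, for statistics $Y_N(f)=X(f)-c_N(f)$ with a deterministic linear centring,
\begin{equation}\label{laplace}
\EE e^{Y_N(f)}\to e^{\|f\|^2/2}\qquad\text{for all real }f\in C_c^\infty(U).
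\end{equation}
Let $\mathcal G_\alpha$ be the set of $h\in C_c^\infty(U)$ that are harmonic near $\overline D$ with charges $\alpha$. We call the charge $\alpha$ \emph{invisible} if
\begin{equation}\label{invisible}
d_D(P_N^{f+h},P_N^f)\to0\qquad\text{for all }f\in C_c^\infty(U)\text{ and }h\in\mathcal G_\alpha .
\end{equation}

\begin{proposition}\label{prop:theta}
Assume \eqref{laplace}, and let $h\in\mathcal G_\alpha$. If the charge $0$ is invisible, then \eqref{bounds} holds. If all charges in $\ZZ^m$ are invisible, then $d_D(P_N,P_N^h)\to\mathcal T(\alpha;\Sigma)$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} By Green's formula, $h$ is orthogonal to $H_0^1(D)$ and $\langle h,\omega_j\rangle=-\alpha_j$. Approximate $\omega_j$ in norm by $\tilde\omega_j\in C_c^\infty(U)$ agreeing with $\omega_j$ off $D$, and let $\tilde\Sigma$ be their Gram matrix. Then $X(\tilde\omega_j)$ modulo one depends only on the points in $D$. By \eqref{laplace}, the vector $Y_N(\tilde\omega)$ is asymptotically Gaussian with covariance $\tilde\Sigma$. Its limiting mean is $0$ under $P_N$ and $-\alpha$ under $P_N^h$. Total variation is lower semicontinuous under weak convergence, so $\liminf d_D\geq\mathcal T(\alpha;\tilde\Sigma)$. Now let $\tilde\Sigma\to\Sigma$.

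\emph{The closure of $\mathcal G_\alpha$.} In the Hilbert space $\mathcal H=H_0^1(U)$ consider the orthogonal sum $E=H_0^1(D)\oplus{\rm span}(\omega_j)$. Let $e_\alpha\in{\rm span}(\omega_j)$ be defined by $\langle e_\alpha,\omega_j\rangle=-\alpha_j$. We have just seen that $\mathcal G_\alpha\subset e_\alpha+E^\perp$, and we claim that it is dense there.

For $\sigma\in C_c^\infty(U\setminus\overline D)$ let $h_\sigma\in\mathcal H$ represent the functional $f\mapsto\int f\sigma$. It is smooth, harmonic near $\overline D$, and has charges $-\int_{H_j}\sigma$. It is a limit in $\mathcal H$ of test functions that agree with it near $\overline D$, as one sees by patching any approximating sequence with a cutoff. In particular every $\mathcal G_\alpha$ is non-empty, and it suffices to treat $\alpha=0$. If $f\perp\mathcal G_0$, then $\int f\sigma=0$ whenever $\sigma$ has integral zero over each hole. So $f$ is constant on each hole and vanishes on the rest of $U\setminus\overline D$. Subtracting a combination of the $\omega_j$ leaves an element of $H_0^1(D)$, as $\partial D$ is smooth. Hence $f\in E$, which proves the claim.

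\emph{Upper bounds.} We follow the pattern of Le Cam's limits of experiments \cite{vdV}. Let $\mathcal A_N$ be any events determined by the points in $D$, and let $f_1,f_2,\ldots$ be test functions dense in $\mathcal H$. Every subsequence has a further one along which $(1_{\mathcal A_N},Y_N(f_1),Y_N(f_2),\ldots)$ converges in law, say to $(I,\mathcal Y(f_1),\mathcal Y(f_2),\ldots)$. By \eqref{laplace}, $\mathcal Y$ extends to the centred Gaussian process on $\mathcal H$ with covariance $\langle\cdot,\cdot\rangle$. Again by \eqref{laplace}, the joint convergence extends to every test function $f$, and $e^{Y_N(f)}$ is uniformly integrable. Therefore
\[
P_N^f(\mathcal A_N)\to\Lambda(f):=\EE\big[I\,e^{\mathcal Y(f)-\|f\|^2/2}\big].
\]
The function $\Lambda$ is continuous on $\mathcal H$. If the charge $n$ is invisible, the density statement shows that $\Lambda$ is invariant under all translations from $e_n+E^\perp$.

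Let $\gamma_\Sigma$ be the Gaussian density of the vector $\mathcal Y(\omega)$, and put $\psi(t)=\EE[I\,|\,\mathcal Y(\omega)=t]\in[0,1]$. Then
\begin{equation}\label{conv}
\Lambda(e_\alpha)=\int_{\RR^m}\psi(t)\gamma_\Sigma(t+\alpha)\,dt .
\end{equation}
If $0$ is invisible, we have $\Lambda(h)=\Lambda(e_\alpha)$. So $|\Lambda(h)-\Lambda(0)|$ is at most the total variation distance between $\gamma_\Sigma$ and its translate by $\alpha$. This is the error function in \eqref{bounds}.

If all integer charges are invisible, \eqref{conv} is $\ZZ^m$-periodic in $\alpha$. Convolution with a Gaussian is injective on bounded functions, so $\psi$ is periodic almost everywhere. Then \eqref{conv} equals $\int_{[0,1]^m}\psi(t)\Theta_\Sigma(t+\alpha)dt$, and $|\Lambda(h)-\Lambda(0)|\leq\mathcal T(\alpha;\Sigma)$. As the events $\mathcal A_N$ were arbitrary, both upper bounds follow.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec:thm1}

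(i) Dividing \eqref{same} by $N$ and using (R2) gives $\Delta Q=\Delta Q'$. We may therefore assume this in both directions. Let $f$ be a test function supported in a disc $U$ with $\overline U\subset\Omega$. On $U$ the factor $e^{-N(Q'-Q)}$ is of the form $|F_N|^2$. Put $h_N=\chi(g'_N-g_N)$, where $\chi\in C_c^\infty(U)$ equals one near the support of $f$. By Proposition \ref{prop:screen} and Lemma \ref{lem:compare}(ii), on this support $X_N$ and $X'_N$ are within $o(1/N)$ of $B(U,W_N)$ and $B(U,W_Ne^{h_N})$, respectively.

The statistic $X(f)$ is $O(N)$ in the ensembles, and it has mean $O(N)$ and bounded variance in the Bergman processes. So these replacements change its mean by $o(1)$. By Lemma \ref{lem:clt} and polarisation,
\[
\EE X'_N(f)-\EE X_N(f)=\int_0^1{\rm Cov}_t\big(X(f),X(h_N)\big)dt+o(1)\to-\frac1{4\pi}\int f\,\Delta(g'-g),
\]
where ${\rm Cov}_t$ refers to $B(U,W_Ne^{th_N})$. A partition of unity extends this to all $f\in C_c^\infty(\Omega)$, and (i) follows.

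\medskip
(ii) Choose points $a_j\in H_j$, and let $U_0$ be a thin collar neighbourhood of $\overline D$ whose closure lies in $\Omega$ and avoids them. A harmonic function $u$ on such a neighbourhood can be written as $2\re f+\sum_j\alpha_j(u)\ln|z-a_j|^2$ with $f$ holomorphic. Thus
\begin{equation}\label{integer}
\alpha(u)\in\ZZ^m\quad\Longrightarrow\quad e^u=|F|^2,\qquad F=e^f\prod_j(z-a_j)^{\alpha_j(u)} .
\end{equation}

We now fill in the holes. Let $U$ be a disc containing $\overline{U_0}$. Choose a smooth $\hat Q$ with $\Delta\hat Q>0$ near $\overline U$ and $\Delta\hat Q=\Delta Q$ near $\overline{U_0}$. Choose $\chi\in C_c^\infty(\Omega\cap U)$ equal to one near $\overline{U_0}$, and $h_j\in C_c^\infty(U)$ equal to $\ln|z-a_j|^2$ there. Write $\mathbf h=(h_1,\ldots,h_m)$, and let $b_N\in[0,1)^m$ be the fractional parts of the charges of $-N(Q-\hat Q)$.

Since $\mathcal T$ is continuous and periodic in $\alpha$, it suffices to argue along subsequences where $b_N\to b$, and $\alpha_N\to\alpha$ modulo $\ZZ^m$. Put
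\[
\hat W_N=\exp[-N\hat Q+\chi g+b\cdot\mathbf h],\qquad P_N=B(U,\hat W_N).
\]
By (R1) and \eqref{integer}, on $U_0$ we have
\[
W_N=|F_N|^2\hat W_Ne^{r_N},\qquad W'_N=|F'_N|^2\hat W_Ne^{\alpha\cdot\mathbf h+r'_N}.
\]
Here $F_N,F'_N$ are holomorphic and free of zeros. The functions $r_N,r'_N$ consist of $\chi(g_N-g)$ and $\chi(g'_N-g')$, respectively, plus multiples of the $h_j$ with coefficients tending to zero. So they tend to zero in $C^1$. Proposition \ref{prop:screen}, Lemma \ref{lem:compare}(ii) and Lemma \ref{lem:clt} now give
\begin{equation}\label{reduce}
d_D(X_N,P_N)\to0,\qquad d_D(X'_N,P_N^{\alpha\cdot\mathbf h})\to0 .
\end{equation}
The processes $P_N$ satisfy \eqref{laplace} by Lemma \ref{lem:clt}. Their tilts are Bergman processes, so all integer charges are invisible by \eqref{integer} and Lemma \ref{lem:compare}(ii). As $\alpha\cdot\mathbf h\in\mathcal G_\alpha$, Proposition \ref{prop:theta} gives \eqref{main}.

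\medskip
(iii) We have $\vartheta_j=X(\omega_j)$ modulo one, and $\omega_j$ is Lipschitz with compact support in $U$. Let $c_N$ be the mean of $X(\omega)$ in the Bergman process with $b_N$ in place of $b$. It does not depend on the subsequence, and by Lemma \ref{lem:clt} it differs from the mean under $P_N$ by $O(|b_N-b|)$. By the same lemma, $X(\omega)-c_N$ is asymptotically Gaussian with covariance $\Sigma$, with mean $0$ under $P_N$ and mean $-\alpha$ under $P_N^{\alpha\cdot\mathbf h}$. Together with \eqref{reduce} this gives the stated limits. The test $\Theta_\Sigma(\vartheta-c_N+\alpha_N)>\Theta_\Sigma(\vartheta-c_N)$ then attains \eqref{main}. \qed

\section{Proof of Theorem \ref{thm2}}

We use two known facts about the gas \eqref{gas}. Its empirical measure converges in probability to the uniform law $\mu$ on $\DD$ \cite{PH}. For every $\beta>0$, the central limit theorem holds in the form \eqref{laplace}, with $U=\DD$ and $Y_N(f)=X(f)-N\int fd\mu$ \cite{LS,BBNY,Serfaty}. The latter shows that tilting by $h$ shifts the mean of $X(f)$ by $\langle f,h\rangle+o(1)$. This tends to zero if $f$ is supported where $h$ is harmonic, so the mean densities agree near $\overline D$.

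By Proposition \ref{prop:theta} it remains to show that the charge $0$ is invisible. We use the change of variables of \cite{Johansson,LS}, which we need to control in total variation.

\begin{lemma}\label{lem:transport}
Let $h\in C_c^\infty(\DD)$, and let $\psi$ be any smooth vector field with compact support in $\DD$ and $\dv\psi=-\Delta h/2\beta$. Let $T_N={\rm id}+\psi/N$ act on every particle. Then the total variation distance between $P_N^h$ and the image of $P_N$ under $T_N^{-1}$ tends to zero.
\end{lemma}

\begin{proof}
Regard $\psi$ as complex valued, and put $\psi[z,w]=(\psi(z)-\psi(w))/(z-w)$, which is bounded. Let $e^{L_N(\psi)}$ be the density of the image measure with respect to $P_N$. Expanding \eqref{gas} and the Jacobian gives, uniformly in the configuration,
\[
L_N(\psi)=S_N(\psi)-\tfrac12V_N+O(1/N),\qquad
V_N=\frac\beta{N^2}\sum_{i<j}\re\big(\psi[z_i,z_j]^2\big)+\frac\beta N\sum_j|\psi(z_j)|^2,
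\]
where $S_N$ is linear in $\psi$. In particular
\begin{equation}\label{half}
\tfrac12L_N(\psi)=L_N(\psi/2)-\tfrac18V_N+O(1/N).
\end{equation}

The variable $V_N$ is bounded. When the empirical measure tends to $\mu$, it converges to the second derivative at $t=0$ of
\[
\mathcal E(\mu_t)=-\frac\beta2\iint\ln|z-w|\,d\mu_t\,d\mu_t+\frac\beta2\int|z|^2d\mu_t ,
\]
where $\mu_t$ is the image of $\mu$ under ${\rm id}+t\psi$. In $\DD$ we have $\int\ln|z-w|d\mu(w)=(|z|^2-1)/2$. Therefore $\mathcal E(\mu_t)-\mathcal E(\mu)=-\frac\beta2\iint\ln|z-w|\,d(\mu_t-\mu)\,d(\mu_t-\mu)$. The measure $\mu_t-\mu$ has density $t\Delta h/(2\pi\beta)+O(t^2)$, so the limit of $V_N$ is $\|h\|^2$.

The Hellinger affinity of the two measures in the lemma is
\[
\EE\big[e^{L_N(\psi)/2+Y_N(h)/2}\big]\Big/\big(\EE e^{Y_N(h)}\big)^{1/2}.
\]
We insert \eqref{half} and absorb $e^{L_N(\psi/2)}$ by applying $({\rm id}+\psi/2N)^{-1}$ to the particles. This does not change the limit of $V_N$. It adds to $Y_N(h)$ the bounded term $-(2N)^{-1}X(\psi\cdot\nabla h)+O(1/N)$, which tends in probability to $\|h\|^2/2$. By \eqref{laplace} and uniform integrability, the numerator tends to $\exp[(-\frac18+\frac14+\frac18)\|h\|^2]$. The denominator has the same limit. So the affinity tends to one, which proves the lemma.
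\end{proof}

Now let $f\in C_c^\infty(\DD)$ and $h\in\mathcal G_0$. As its charges vanish, $h$ has a single valued harmonic conjugate near $\overline D$, which we extend to $\tilde h\in C_c^\infty(\DD)$. The field $\nabla^\perp\tilde h=(\partial_y\tilde h,-\partial_x\tilde h)$ is divergence free and equals $\nabla h$ near $\overline D$. We apply Lemma \ref{lem:transport} to $f$ and to $f+h$, with the respective fields
\[
-\frac1{2\beta}\nabla f\qquad\text{and}\qquad-\frac1{2\beta}\big(\nabla f+\nabla h-\nabla^\perp\tilde h\big).
\]
These agree near $\overline D$, so the two transported configurations coincide in $D$. This proves \eqref{invisible} for $\alpha=0$, and with it Theorem \ref{thm2}. \qed

\section{Details for the Examples}\label{sec:ex}

\noindent\emph{The ring.} For $m=1$ we have $\Theta_\Sigma(t)=1+2\sum_{n\geq1}q^{n^2}\cos2\pi nt$. By Jacobi's triple product this is an increasing function of $\cos2\pi t$. Hence the odd function $\Theta_\Sigma(t-\alpha/2)-\Theta_\Sigma(t+\alpha/2)$ has constant sign on $(0,1/2)$. Integrating its Fourier series over this interval gives \eqref{ring}.

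\medskip\noindent\emph{Condition (R2) in (a) and (b).} For the complex type, (D1) gives $\Var X_N(f)\leq N\sup f^2$ under every tilt. Thus $X_N(f)/N$ concentrates exponentially, and it suffices to find the limit of the mean empirical measure. This measure is rotation invariant. Let $\gamma_j$ denote a Gamma variable of shape $j$. The law of $|z|^2$ is the average over $j=1,\ldots,N$ of the following laws:
\begin{itemize}
\item that of $\gamma_{j+\alpha}/N$ for the point charge;
\item that of a product of $M$ independent copies of $\gamma_j/N$ for the matrix product;
\item that of $(\gamma_{Mj}/MN)^M$ for the weight $\exp[-NM|z|^{2/M}]$.
\end{itemize}
The law of large numbers gives $\mu(|z|<\rho)=\rho^{2/M}$ for $\rho\leq1$, with $M=1$ in (a). The potential of this measure in $\DD$ is $Q=M|z|^{2/M}$, up to a constant.

\medskip\noindent\emph{Case (a).} Here $\Omega=\DD\setminus\{0\}$ and $g'-g=\alpha\ln|z|^2$. The ring with a sector removed is contained in a window without holes. For the statement on correlations put $u=Nz\bar w$. The kernel including the weights is
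\[
\mathcal K_\alpha(z,w)=\frac N\pi e^{-N(|z|^2+|w|^2)/2}\,|u|^\alpha\sum_{j<N}\frac{u^j}{\Gamma(j+\alpha+1)} .
\]
In the ring the omitted terms $j\geq N$ would contribute $O(e^{-cN})$. The full series equals $u^{-\alpha}e^u(1-\Gamma(\alpha,u)/\Gamma(\alpha))=u^{-\alpha}e^u+O(1)$ for $|u|\geq1$ and $|\arg u|\leq\pi$ \cite{NIST}. Hence
\[
\mathcal K_\alpha(z,w)=e^{-i\alpha\arg(z\bar w)}\mathcal K_0(z,w)+O(e^{-cN}),\qquad
|\mathcal K_0(z,w)|=\frac N\pi e^{-N|z-w|^2/2}+O(e^{-cN}).
\]
Along a cycle in the expansion of a $k\times k$ determinant, the arguments add up to a multiple of $2\pi$. If this multiple is zero, the phases cancel. Otherwise some step has $|\arg(z\bar w)|\geq2\pi/k$, and the term is exponentially small. So the $k$-point functions agree up to exponentially small errors.

\medskip\noindent\emph{Case (b).} The product is of complex type, with the Meijer $G$-function $G^{M,0}_{0,M}(x\,|\,0,\ldots,0)$ at $x=N^M|z|^2$ as its weight \cite{AB}. For large $x$ this function is proportional to
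\[
x^{(1-M)/2M}\exp[-Mx^{1/M}]\big(1+O(x^{-1/M})\big),
\]
uniformly in a sector around the positive axis \cite{Luke}. By Cauchy's estimate the error term may be differentiated. This gives (R1) in $\DD\setminus\{0\}$, with $Q=M|z|^{2/M}$ and $g=\frac{1-M}{2M}\ln|z|^2$, and hence \eqref{prodcharge}.

\medskip\noindent\emph{Case (c).} By \eqref{weights} and the asymptotic expansion of ${\rm erfc}$ \cite{NIST}, condition (R1) holds with $Q=|z|^2$. The correction of order one is $-\ln y$ for the GinOE and $+\ln y$ for the GinSE. Condition (R2) follows from the large deviation bounds of speed $N^2$ in \cite{BZ} for the GinOE, in Propositions 3.2 and 3.4 of \cite{BC} for the GinSE, and in \cite{PH} for the GinUE. The last bound is unaffected by the factor $e^{\pm X(g)}=e^{O(N)}$. In each of the two comparisons the data $(Q,g)$ coincide on $\Omega$, so $\alpha_N=0$ in Theorem \ref{thm1}.

\end{document}
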